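# Non-Bayesian Social Learning with Observation Reuse: The Order-Optimal Tolerance of Log-Linear Rules to Corrupted Likelihoods

Claude

*Autonomous unpublished manuscript*

We determine, up to universal constant factors, how much corruption of the likelihood functions log-linear social learning can tolerate when each agent reuses its $M\ge2$ most recent i.i.d. observations. There are $P$ hypotheses, and any two of them are at total variation distance at least $\Delta$ for some agent. At every agent, the likelihood of the true hypothesis may be wrong by $\epsilon$. We optimize over all rules that replace the log-likelihood by an arbitrary score of the last $M$ observations, designed offline from the likelihoods of all agents. In the worst case over models, the largest corruption under which the truth can be learned satisfies

$$\frac{\epsilon}{\Delta}\asymp\min\left\{1,\ \frac{M}{\log P}\log\left(2+\frac{\log P}{M}\right)\right\}.$$

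A window of order $\log P$ is therefore necessary and sufficient for tolerating a small constant fraction of the separation. We give an explicit rule that attains this order for any number of agents, and a matching converse with binary signals. If the hypotheses need not be separated, and every distant hypothesis must lose to the true one in belief ratio, the same law holds even for a single agent.

CCS Concepts: • **Mathematics of computing** → **Probabilistic inference problems**

Additional Key Words and Phrases: Non-Bayesian social learning, observation reuse, corrupted likelihood, robustness, Moore bound, moment matching

## 1 INTRODUCTION

In log-linear social learning, an agent forms a geometric average of its neighbors' beliefs and multiplies it by the likelihood of its own observation [15, 22]. Only one belief vector is sent per step, and the rule has an axiomatic basis in imperfect recall [21]. It is also fragile. The beliefs concentrate on the hypotheses that minimize a sum of Kullback-Leibler divergences, so small errors in the likelihoods of many agents can outweigh decisive evidence held by one agent.

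Bhotto and Tay [3] changed this rule in two ways. They added a varentropy related term to the log-likelihood, and they let each update use the $M$ most recent observations. They also studied misinforming agents, whose likelihood functions are corrupted, and countered them by switching to an uninfected network. Their work suggests a general question. If any function of the last $M$ observations may take the place of the log-likelihood, how much corruption can a single network withstand? We answer this question for $M\ge2$, when every agent's likelihood may be corrupted by a bounded amount.

### 1.1 Related Work

The least Kullback-Leibler (LKL) rule of [22] and the observation reusing varentropy (ORV) rule of [3] converge under misspecified models, but their limit need not be close to the truth (cf. Remark 1). Attacks through distorted likelihoods are constructed in [23]. Surrogate likelihoods learned from data are used in [5, 11], and belief updates driven by general losses are developed in [4]. The Byzantine-resilient rules of [20, 26] address a different threat: a bounded number of agents behave arbitrarily, while the others have exact likelihoods.

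Robust tests between two hypotheses go back to Huber [12]. For many hypotheses, constant-factor robustness is obtained by minimum distance estimates and families of pairwise tests [2, 27]. These methods do not accumulate one additive score per hypothesis, as a belief vector does. The closest guarantee that we know for such scores is due to Gopi et al. [10] (see also the discussion in [13]). For a single source, their flattened log-likelihood has error $O(\sqrt{\epsilon\log P})$. Losses that depend on several observations are studied in [7], for the exact elicitation of statistical properties. We are not aware of earlier work that determines how robustness depends on the number of observations in the loss.

### 1.2 Our Contributions

Let $C$ be the ratio between the separation that is to be resolved and the corruption that is to be tolerated. For $M\ge2$ and $C$ above a universal constant, we show that log-linear rules with window $M$ can handle

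$$P=C^{\Theta(CM)}$$

hypotheses in the worst case, and no more. This rests on three results.

- We propose a rule based on Observation Reuse with Peeling (ORP), which attains this order in every model. Its scores are products of $M$ residuals. Their weights are computed offline, by linear programs, from the likelihoods of all agents.
- We prove a matching converse for agents with different binary signal models. All hypotheses are well separated in this converse, so it applies to the usual goal that the beliefs concentrate on the truth.
- We prove a matching converse for one agent, or for identical agents, under the belief ratio criterion of Definition 2. It applies equally to any ranking of hypotheses by U-statistics of order $M$.

The proofs adapt several known ideas. Peeling follows the link between dentability and martingales in Banach spaces [24], and our bound on its depth is analogous to the Moore bound for graphs [1]. The first converse uses graphs of large girth [9], as in lower bounds for metric embeddings [18]. The second uses moment matching [16].

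Section 2 gives the model and the main theorem. Section 3 defines ORP, and Section 4 analyzes it. Section 5 contains the converses, and Section 6 concludes.

## 2 NON-BAYESIAN SOCIAL LEARNING WITH CORRUPTED LIKELIHOODS

There are $n$ agents. Agent $i$ observes signals $s_{i,k}$ in a finite set $\mathcal S_i$. The signals are independent over $i$ and $k$, and $s_{i,k}$ has an unknown distribution $f_i$. A *model* consists of a finite hypothesis set $\Theta$, with at least two elements, and likelihood functions $l_i(\cdot|\theta)$. We write $f=(f_i)_i$ and $l_\theta=(l_i(\cdot|\theta))_i$, and use the distance

$$d(f,g)=\max_i\ \max_{E\subseteq\mathcal S_i}|f_i(E)-g_i(E)|.$$

Thus $d(f,l_\theta)\le\epsilon$ allows the likelihood of $\theta$ to be corrupted at all agents at once. The condition $d(l_\theta,l_{\theta'})\ge\Delta$ requires only one agent to distinguish $\theta$ from $\theta'$.

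**ASSUMPTION 1.** *The combination matrix $A$ is fixed, doubly stochastic and primitive, and all initial beliefs are positive.*

A *window-$M$ rule* is given by real-valued scores $\phi_i:\mathcal S_i^M\times\Theta\to\mathbb R$. Each agent collects $M-1$ signals before the first update. For $k\ge1$, it sets

$$\mu_{i,k}(\theta)\ \propto\ \exp\big(-\phi_i(s_{i,k-M+1},\dots,s_{i,k};\theta)\big)\prod_{j=1}^n\mu_{j,k-1}(\theta)^{A_{ij}}.\tag{1}$$

The scores may depend on the whole model and on $\epsilon$, but not on $f$. The LKL rule has $M=1$ and $\phi_i=-\log l_i$. The ORV rule sums $-\log l_i+\beta\log^2l_i$ over the window, where $\beta\ge0$.

**DEFINITION 1.** *The local risk of $\theta$ is $R_{i,\theta}(f_i)=\mathbb E\,\phi_i(s_{i,1},\dots,s_{i,M};\theta)$. The risk of $\theta$ is $R_\theta(f)=\sum_iR_{i,\theta}(f_i)$.*

Each local risk is a polynomial of degree at most $M$ in $f_i$.

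**DEFINITION 2.** *A rule is $(\epsilon,\Delta)$-resilient if, whenever $d(f,l_\theta)\le\epsilon$ and $d(l_\theta,l_{\theta'})\ge\Delta$, we have $\mu_{i,k}(\theta')/\mu_{i,k}(\theta)\to0$ almost surely for every agent $i$.*

We call a model *$\Delta$-separated* if any two distinct hypotheses are at distance at least $\Delta$. For such a model, resilience says exactly that $\mu_{i,k}(\theta)\to1$ almost surely whenever $d(f,l_\theta)\le\epsilon$. For a general model, it says that distant hypotheses are eliminated from every reduced hypothesis set that contains $\theta$. Such reduced sets arise in the soft switching procedure of [3].

**LEMMA 1.** *Let $\gamma=R_{\theta'}(f)-R_\theta(f)$. Under Assumption 1, $\mu_{i,k}(\theta')/\mu_{i,k}(\theta)\to0$ almost surely if and only if $\gamma>0$. If $\gamma>0$ and all scores are bounded in absolute value by $B$, then for $k\ge M$,*

$$\mathbb P\left(\log\frac{\mu_{i,k}(\theta')}{\mu_{i,k}(\theta)}\ge c_0-\frac{k\gamma}{2n}\right)\le\exp\left(-\frac{k\gamma^2}{64n^2B^2M^2}\right),\tag{2}$$

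*where $c_0$ depends only on $A$, $B$ and the initial beliefs.*

PROOF. See Appendix A. ∎

**REMARK 1.** The worst-case tolerance of LKL and ORV is zero. Take two hypotheses, binary signals and $\epsilon\in(0,1/2)$. Let $l_1(1|\theta)=f_1(1)=1/4$ and $l_1(1|\theta')=3/4$. For $i>1$, let $l_i(1|\theta)=(1-\epsilon)/2$ and $l_i(1|\theta')=f_i(1)=(1+\epsilon)/2$. The model is $1/2$-separated, and $d(f,l_\theta)=\epsilon$.

The function $-\log x+\beta\log^2x$ is strictly decreasing on $(0,1)$. Hence every agent $i>1$ adds the same positive amount to $R_\theta(f)-R_{\theta'}(f)$, and a large network learns $\theta'$. A longer window does not help, since summing over the window only multiplies all risks by $M$.

**DEFINITION 3.** *Let $C^*(P,M)$ be the infimum of the numbers $C$ such that, for every $\epsilon>0$, every model with at most $P$ hypotheses has an $(\epsilon,C\epsilon)$-resilient window-$M$ rule. Define $C^*_{\rm sep}(P,M)$ in the same way over $C\epsilon$-separated models, and $C^*_{\rm one}(P,M)$ over models with one agent.*

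**THEOREM 1.** *Under Assumption 1, for all $P\ge2$ and $M\ge2$, each of $C^*(P,M)$, $C^*_{\rm sep}(P,M)$ and $C^*_{\rm one}(P,M)$ lies between two positive universal constant multiples of*

$$1+\frac{\log P}{M\log\big(2+(\log P)/M\big)}.\tag{3}$$

The proof is completed in Section 5. The formula in the abstract is the reciprocal of $C^*_{\rm sep}$, up to constant factors.

## 3 PEELING AND OBSERVATION REUSE

Fix $\epsilon>0$, an even $M\ge2$ and an integer $L\ge16$. We say that two hypotheses $a,b$ are *far* if $d(l_a,l_b)\ge24L\epsilon$.

A *test* is a pair $T=(i,E)$ with $E\subseteq\mathcal S_i$. We write $f(T)=f_i(E)$ and $l_a(T)=l_i(E|a)$. For every pair of hypotheses, choose a test that attains their distance, and let $\mathcal T$ be the set of chosen tests. Define

$$g_{a,T}(b)=\left(\frac{\big(|l_b(T)-l_a(T)|-\epsilon\big)_+}{2\epsilon}\right)^M .$$

This is a lower bound on $\big((f(T)-l_a(T))/(2\epsilon)\big)^M$ for all $f$ within $\epsilon$ of $l_b$.

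A hypothesis $a\in U\subseteq\Theta$ is *exposed in $U$* if there is a probability vector $\lambda_a$ on $\mathcal T$ such that

$$\sum_{T\in\mathcal T}\lambda_a(T)\,g_{a,T}(b)>1\qquad\text{for every }b\in U\text{ that is far from }a.\tag{4}$$

This condition can be checked by a linear program. It holds for any $\lambda_a$ if no member of $U$ is far from $a$.

We now peel the hypothesis set. Let $\Theta_0=\Theta$, and obtain $\Theta_{r+1}$ from $\Theta_r$ by removing all hypotheses that are exposed in $\Theta_r$. If $a\in\Theta_r\setminus\Theta_{r+1}$, we set $r(a)=r$ and keep a vector $\lambda_a$ that satisfies (4) with $U=\Theta_r$. When every hypothesis is eventually removed, the ORP rule is (1) with

$$\phi_i(s_1,\dots,s_M;a)=2^{-r(a)}\left[\sum_{E:\,(i,E)\in\mathcal T}\lambda_a(i,E)\prod_{m=1}^M\frac{\mathbf 1\{s_m\in E\}-l_i(E|a)}{2\epsilon}-\frac1n\right].\tag{5}$$

The agents exchange only their belief vectors, as in LKL. The main difference from ORV is that the reused observations enter through a product. By independence,

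$$R_a(f)=2^{-r(a)}\big(V_a(f)-1\big),\qquad V_a(f)=\sum_{T\in\mathcal T}\lambda_a(T)\left(\frac{f(T)-l_a(T)}{2\epsilon}\right)^M\ge0.\tag{6}$$

## 4 CONVERGENCE ANALYSIS FOR ORP

**PROPOSITION 1.** *Let Assumption 1 hold, let $M\ge2$ be even, and let $L\ge16$ be an integer. If $|\Theta|<L^{LM/16}$, then $\Theta_L=\emptyset$ and ORP is $(\epsilon,24L\epsilon)$-resilient. More precisely, if $d(f,l_\theta)\le\epsilon$ and $\theta'$ is far from $\theta$, then*

$$R_{\theta'}(f)-R_\theta(f)\ge2^{-L-1}.$$

If the peeling does not finish, we obtain a random walk on $\Theta$ whose steps are all long, although each fixed test moves slowly. We will show that the endpoint of such a walk carries a large amount of information about every step. We first make the slow movement precise.

**LEMMA 2.** *Let $M\ge2$, $L\ge16$ and $h\le L$. Suppose that $\xi_1,\dots,\xi_h$ are adapted to a filtration $(\mathcal F_t)$, with $\mathbb E[|\xi_t|^M\mid\mathcal F_{t-1}]\le3^M$. Then*

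$$\mathbb P\Big(\Big|\sum_t\xi_t\Big|\ge12L\Big)\le L^{-M/4}.$$

PROOF. Suppose first that $2^M\ge L$, and put $z_t=\max\{1,|\xi_t|/6\}$. Then $\mathbb E[z_t^M\mid\mathcal F_{t-1}]\le1+2^{-M}\le1+1/L$, so $\mathbb E\prod_tz_t^M\le e$. On the event in question, $\sum_tz_t\ge2L$, and hence

$$\prod_tz_t\ge1+\sum_t(z_t-1)\ge L.$$

By Markov's inequality, the probability is at most $eL^{-M}\le L^{-M/4}$.

Suppose next that $2^M<L$, so that $M<\log_2L\le\sqrt L$. The conditional means of the $\xi_t$ have absolute value at most 3. The martingale differences $\xi'_t=\xi_t-\mathbb E[\xi_t\mid\mathcal F_{t-1}]$ satisfy $\|\xi_t'\|_M\le6$. We use the martingale inequality

$$\Big\|\sum_t\xi'_t\Big\|_M^2\le(M-1)\sum_t\|\xi'_t\|_M^2,$$

which holds for $M\ge2$ [25]. The event implies $|\sum_t\xi_t'|\ge9L$. Its probability is therefore at most

$$\left(\frac{6\sqrt{ML}}{9L}\right)^M\le\left(\frac ML\right)^{M/2}\le L^{-M/4}.\qquad∎$$

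PROOF OF PROPOSITION 1. *Step 1: a random walk.* Let $a\in\Theta_{r+1}$, so that $a$ is not exposed in $\Theta_r$. By the minimax theorem for finite games, there is a distribution $\pi_{r,a}$, supported on the members of $\Theta_r$ that are far from $a$, such that $\mathbb E_{b\sim\pi_{r,a}}\,g_{a,T}(b)\le1$ for all $T\in\mathcal T$. Since $|x|\le1+(|x|-1)_+$, Minkowski's inequality gives

$$\mathbb E_{b\sim\pi_{r,a}}\left|\frac{l_b(T)-l_a(T)}{\epsilon}\right|^M\le3^M\qquad\text{for all }T\in\mathcal T.\tag{7}$$

Suppose that $\Theta_L\neq\emptyset$. Fix $X_0\in\Theta_L$. For $t=0,\dots,L-1$, draw $X_{t+1}$ from $\pi_{L-t-1,X_t}$. This defines a Markov chain with $X_t\in\Theta_{L-t}$.

Put $\delta=L^{-M/4}\le1/4$. By (7) and Lemma 2, for every $t\le L$, every possible value $a$ of $X_t$ and every $T\in\mathcal T$,

$$\mathbb P\big(|l_{X_L}(T)-l_a(T)|\ge12L\epsilon\ \big|\ X_t=a\big)\le\delta.\tag{8}$$

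*Step 2: the endpoint is informative about each step.* Fix $t<L$ and condition on $X_t=a$. Every possible value $b$ of $X_{t+1}$ is far from $a$. It thus has a test $T_b\in\mathcal T$ with $|l_b(T_b)-l_a(T_b)|\ge24L\epsilon$. Consider the set of pairs

$$\mathcal E=\{(b,z):|l_z(T_b)-l_a(T_b)|\ge12L\epsilon\}.$$

Under the product of the marginal laws of $X_{t+1}$ and $X_L$, this set has probability at most $\delta$. This follows from (8), applied to each fixed $T_b$.

Under the joint law, it has probability at least $1-\delta$. Indeed, given $X_{t+1}=b$, the Markov property and (8) show that $l_{X_L}(T_b)$ is within $12L\epsilon$ of $l_b(T_b)$ with that probability.

The data processing inequality now yields

$$I(X_{t+1};X_L\mid X_t=a)\ge(1-2\delta)\log\frac{1-\delta}{\delta}\ge\frac14\log\frac1\delta=\frac{M}{16}\log L.$$

Here we used $1-2\delta\ge1/2$ and $1-\delta\ge\sqrt\delta$.

By the Markov property, $I(X_{t+1};X_L\mid X_t)=H(X_L\mid X_t)-H(X_L\mid X_{t+1})$, where $H$ denotes entropy. Summing over $t$ gives

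$$\log|\Theta|\ge H(X_L)\ge\frac{LM}{16}\log L.$$

This contradicts the assumption on $|\Theta|$. Hence $\Theta_L=\emptyset$, and $r(a)\le L-1$ for all $a$.

*Step 3: comparison of risks.* Let $d(f,l_\theta)\le\epsilon$, and put $r=r(\theta)$. Then $V_\theta(f)\le2^{-M}\le1/4$, so $R_\theta(f)\le-\frac34\,2^{-r}$. Let $\theta'$ be far from $\theta$.

- If $r(\theta')\le r$, then $\theta\in\Theta_{r(\theta')}$. By (4), $V_{\theta'}(f)>1$, so $R_{\theta'}(f)>0$.
- If $r(\theta')>r$, then (6) gives $R_{\theta'}(f)\ge-\frac12\,2^{-r}$.

In both cases, $R_{\theta'}(f)-R_\theta(f)\ge2^{-r-2}\ge2^{-L-1}$. Resilience follows from Lemma 1. ∎

**REMARK 2.** The tolerance in Proposition 1 does not depend on the number of agents, the network or the signal sets. The convergence time does depend on the network. It is bounded by (2), with $\gamma\ge2^{-L-1}$ and $B=1+(2\epsilon)^{-M}$. This bound is exponential in $L$ and $M$, and we do not claim that it is optimal.

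**REMARK 3.** Long windows need no joint design. Let $M$ be even, and let agent $i$ use the local risk

$$\sum_{b\ne a}\left(\frac{f_i(E_{i,a,b})-l_i(E_{i,a,b}|a)}{\epsilon}\right)^M$$

for hypothesis $a$, where $E_{i,a,b}$ attains its own total variation distance between $a$ and $b$. This risk is realized by products as in (5), and it is a polynomial version of the estimate in [27].

If $d(f,l_\theta)\le\epsilon$, then $\theta$ has risk at most $nP$. For $C>1$, a hypothesis at distance at least $C\epsilon$ from $\theta$ has risk at least $(C-1)^M$. The rule is therefore resilient when $C>1+(nP)^{1/M}$. For $M=2$, this factor is of order $\sqrt{nP}$, whereas peeling gives $O(\log P/\log\log P)$.

## 5 LIMITS OF OBSERVATION REUSE

We use two classical bounds for a real polynomial $Q$ of degree at most $M$ with $|Q|\le1$ on $[-1,1]$ (see [6]):

$$|Q(x)|\le(2|x|)^M\ \text{ for }|x|\ge1,\qquad\text{and every coefficient of }Q\text{ has absolute value at most }3^M.\tag{9}$$

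The first follows from Chebyshev's extremal inequality. The second follows from Cauchy's estimate, since Bernstein's inequality gives $|Q|\le(1+\sqrt2)^M$ on the complex unit circle.

### 5.1 Agents with Different Signal Models

**PROPOSITION 2.** *Let $C\ge2$ and $M\ge1$ be integers, and let $\epsilon=1/(2C)$. There is a $1/2$-separated model, with binary signals and at most $(32C)^{2CM}$ hypotheses, that has no $(\epsilon,C\epsilon)$-resilient window-$M$ rule. This holds for every network on its agents that satisfies Assumption 1.*

PROOF. Put $K=(8C)^M$.

*Step 1: a graph on the hypotheses.* We construct a graph $G$ with at most $(4K)^{2C}$ vertices, no cycle shorter than $2C$, and more than $K$ edges in every cut. The argument is standard [9, 17].

On $N=(4K)^{2C}$ vertices, take an edge-maximal graph with degrees at most $4K$ and no cycle shorter than $2C$. Any two vertices of degree below $4K$ are within distance $2C-2$, since otherwise they could be joined. There are thus at most $(4K)^{2C-1}\le N/2$ such vertices. Hence the graph has at least $KN$ edges.

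Choose a minimal nonempty vertex set $\Theta$ that spans more than $K(|\Theta|-1)$ edges, and let $G$ be the induced graph. Then $|\Theta|\ge2$. By minimality, the two sides of any cut together span at most $K(|\Theta|-2)$ edges. So the cut has more than $K$ edges.

By Menger's theorem, the endpoints of each edge $e$ are joined by $K$ edge-disjoint paths in $G-e$. Also, $|\Theta|\le(4K)^{2C}\le(32C)^{2CM}$.

*Step 2: the model.* There is one agent $i=(v,e)$ for each edge $e$ and each endpoint $v$ of $e$. We write $e(i)=e$ and set

$$l_i(1|\theta)=\frac14+\epsilon\,\big(C-\operatorname{dist}_{G-e}(v,\theta)\big)_+\ \in\ \left[\frac14,\frac34\right].$$

Let $\theta\ne\theta'$, and let $e$ be the first edge of a shortest path from $\theta$ to $\theta'$. Then $\operatorname{dist}_{G-e}(\theta,\theta')\ge C$. Otherwise two distinct paths of length below $C$ would join these vertices, and $G$ would have a cycle shorter than $2C$. Agent $(\theta,e)$ therefore has likelihoods $3/4$ and $1/4$ under $\theta$ and $\theta'$. So the model is $1/2$-separated.

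*Step 3: an inequality for each edge.* Suppose that a resilient rule exists. Regard each local risk as a polynomial in $z=f_i(1)\in[0,1]$. For an edge $e=\{a,b\}$, put $D_{i,e}=R_{i,a}-R_{i,b}$. Let $\omega_{i,e}$ be the maximum minus the minimum of $D_{i,e}$ on $[0,1]$. This number does not depend on the orientation of $e$.

Let $J_i(a)\subseteq[0,1]$ be the closed interval of radius $\epsilon$ about $l_i(1|a)$. By Lemma 1, for all choices of $z_i\in J_i(b)$ and $z'_i\in J_i(a)$,

$$\sum_iD_{i,e}(z_i)>0>\sum_iD_{i,e}(z_i').\tag{10}$$

If $e(i)\ne e$, then $a$ and $b$ are adjacent in $G-e(i)$. Hence $J_i(a)\cap J_i(b)$ contains a closed interval of length $\epsilon$. Choose $z_i$ to minimize $D_{i,e}$ on this interval, and $z'_i$ to maximize it.

Rescaling the interval to $[-1,1]$ maps $[0,1]$ into $[-2/\epsilon,2/\epsilon]$. We subtract the midpoint of the two extreme values and apply (9). Since $(4/\epsilon)^M=K$, this gives

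$$D_{i,e}(z'_i)-D_{i,e}(z_i)\ge\omega_{i,e}/K.$$

If $e(i)=e$, then any choice satisfies $D_{i,e}(z_i)-D_{i,e}(z_i')\le\omega_{i,e}$. Substituting these bounds in (10), we obtain

$$\sum_{i:\,e(i)=e}\omega_{i,e}>\frac1K\sum_{i:\,e(i)\ne e}\omega_{i,e}.\tag{11}$$

*Step 4: an inequality for each agent.* Fix $i$. Along any path between the endpoints of $e(i)$, the suitably oriented polynomials $D_{i,e}$ sum to $D_{i,e(i)}$. Oscillation is subadditive, and there are $K$ edge-disjoint paths of this kind that avoid $e(i)$. Hence

$$\sum_{e\ne e(i)}\omega_{i,e}\ge K\,\omega_{i,e(i)}.\tag{12}$$

Summing (11) over $e$ and applying (12) gives $\sum_i\omega_{i,e(i)}>\sum_i\omega_{i,e(i)}$, a contradiction. ∎

**REMARK 4.** The corruption can also be read as false data. If each signal is independently replaced, with probability $\epsilon$, by a draw from an arbitrary fixed distribution, then $d(f,l_\theta)\le\epsilon$. Conversely, the likelihoods in Proposition 2 lie in $[1/4,3/4]$. Every $f$ used in its proof therefore arises from such replacement with probability $4\epsilon$.

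### 5.2 A Single Agent

The proof above uses the fact that different agents hold different tests. Under the criterion of Definition 2, the same limit applies when one agent holds all of them.

**PROPOSITION 3.** *Let $C\ge2$ and $M\ge1$ be integers. There are $\epsilon>0$ and a one-agent model with at most $(33C)^{9CM}$ hypotheses that has no $(\epsilon,C\epsilon)$-resilient window-$M$ rule. Under Assumption 1, the conclusion also holds for any number of agents that share this model and have a common signal distribution.*

PROOF. See Appendix B. ∎

The model in Proposition 3 is not $C\epsilon$-separated. The proposition concerns belief ratios, and it gives no lower bound for a single agent that only needs its most believed hypothesis in the full set $\Theta$ to be accurate.

PROOF OF THEOREM 1. Put $x=(\log P)/M$. Let $M'\ge M/2$ be the largest even integer not exceeding $M$. A window-$M'$ rule is also a window-$M$ rule.

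Let $L\ge16$ be the smallest integer with $L\log L>32x$. Then $P<L^{LM'/16}$, and Proposition 1 gives

$$C^*(P,M)\le24L=O\big(1+x/\log(2+x)\big).$$

The other two quantities are at most $C^*(P,M)$.

For the lower bounds, note that each property in Definition 3 is preserved when $C$ increases. If $x\ge18\log66$, take the largest integer $C\ge2$ with $9C\log(33C)\le x$. Propositions 2 and 3 show that $C^*_{\rm sep}$ and $C^*_{\rm one}$ are at least $C$, which is of the order (3).

If $x<18\log66$, then (3) is bounded by a universal constant, and it suffices to show that both quantities are at least 2. Take one agent and two hypotheses at distance $2\epsilon$, and let $f$ be their midpoint. Resilience would require both a belief ratio and its reciprocal to tend to zero. ∎

## 6 CONCLUSION

We have found the worst-case tolerance of log-linear social learning to corrupted likelihoods, up to constant factors, for i.i.d. observations and every window $M\ge2$. Summing single-observation scores over a window leaves the ordering of the risks unchanged. Multiplying residuals gives a tolerance that grows almost linearly with the window, until the window has length of order $\log P$. No other choice of scores improves this order.

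Three questions remain open here. The first is the best convergence time at the optimal tolerance. The second is whether the single-agent converse holds at the same order for separated models. The third is how the answer changes when the corruption may adapt to past observations.

## A PROOF OF LEMMA 1

Let $\psi_{i,k}=\log(\mu_{i,k}(\theta')/\mu_{i,k}(\theta))$. Let $Y_{j,k}$ be agent $j$'s score for $\theta$ minus its score for $\theta'$ at time $k$. By (1), $\psi_k=A\psi_{k-1}+Y_k$.

The signal sets are finite, so the scores have some bound $B$. Put $\bar Y_t=\frac1n\sum_jY_{j,t}$. Iterating the recursion gives

$$\Big|\psi_{i,k}-\sum_{t=1}^k\bar Y_t\Big|\le c_0:=\max_j|\psi_{j,0}|+2B\max_i\sum_{t\ge0}\sum_j\Big|[A^t]_{ij}-\frac1n\Big|.$$

The constant $c_0$ is finite by Assumption 1. The sequence $(\bar Y_t)$ is stationary and ergodic, is bounded by $2B$, and has mean $-\gamma/n$.

Suppose that $\gamma>0$. For $k\ge M$, the sum $\sum_{t\le k}\bar Y_t$ is a function of at most $2k$ independent signal vectors, one for each time. Changing one vector changes the sum by at most $4BM$. By the bounded differences inequality [19], the sum exceeds its mean by at least $u$ with probability at most $\exp(-2u^2/(2k(4BM)^2))$. Taking $u=k\gamma/(2n)$ proves (2). The Borel-Cantelli lemma then gives $\psi_{i,k}\to-\infty$ almost surely.

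Conversely, suppose that $\psi_{i,k}\to-\infty$ almost surely. Kesten's theorem [14] states that if the partial sums $S_k$ of a stationary sequence tend to $+\infty$ almost surely, then $\liminf S_k/k>0$ almost surely. Applying it to $(-\bar Y_t)$, together with the ergodic theorem, gives $\gamma>0$. ∎

## B PROOF OF PROPOSITION 3

Let $\Omega=\{-1,1\}^q$ carry the uniform measure. For a function $y$ on $\Omega$, or on a power of $\Omega$, let $\|y\|$ be the mean of $|y|$. For a *letter* $b\in\{1,\dots,q\}$, let $\chi_b(w)=w_b$. Then $\|\chi_b\|=\|1+\chi_b\|=1$.

We first show that polynomials of degree $M$ cannot distinguish a slightly perturbed random letter from a small random function.

**LEMMA 3.** *Let $0<\eta\le1$ and $q\ge(66/\eta)^{2M}$. There are a finitely supported random pair $(b,U)$ and a finitely supported random function $U'$, with $\|U\|,\|U'\|\le\eta$, such that*

$$\mathbb E\,Q(\chi_b+U)=\mathbb E\,Q(U')\tag{13}$$

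*for every polynomial $Q$ of degree at most $M$ on $\mathbb R^\Omega$.*

PROOF. Let $\mathcal B=\{u:\|u\|\le\eta\}$. Map each point of $\mathbb R^\Omega$ to the vector of its monomials of degree at most $M$. The claim is that the convex hulls of the images of $\mathcal B$ and of $\bigcup_b(\chi_b+\mathcal B)$ intersect.

Both hulls are compact. If they are disjoint, there is a polynomial $Q$ of degree at most $M$ that is negative on $\mathcal B$ and positive on every $\chi_b+\mathcal B$. Scale $Q$ so that its minimum on $\mathcal B$ is $Q(u_0)=-1$. Then $|Q|\le1$ on $\mathcal B$. Write

$$Q(u_0+y)=-1+\sum_{m=1}^MQ_m(y),$$

where $Q_m$ is homogeneous of degree $m$.

By the first bound in (9), applied along lines through the origin, $|Q|\le(4/\eta)^M$ on the ball of radius 2. By the second bound, applied to $t\mapsto Q(u_0+ty)$, we have $|Q_m(y)|\le(12/\eta)^M$ whenever $\|y\|\le1$.

The polarization inequality [8] states that the symmetric $m$-linear form associated with an $m$-homogeneous polynomial has norm at most $m^m/m!\le e^m$ times the norm of the polynomial. The form associated with $Q_m$ thus has norm at most $(33/\eta)^M$. Expanding $y$ in point masses of norm one, we get

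$$Q_m(y)=\mathbb E\big[\alpha_m(w^1,\dots,w^m)\,y(w^1)\cdots y(w^m)\big],\qquad|\alpha_m|\le(33/\eta)^M,$$

where the $w^j$ are independent and uniform on $\Omega$.

The products $w^1_b\cdots w^m_b$, for $b=1,\dots,q$, are independent uniform signs. Their average therefore has expected absolute value at most $q^{-1/2}$. It follows that

$$0<\frac1q\sum_{b=1}^qQ(u_0+\chi_b)\le-1+M(33/\eta)^Mq^{-1/2}\le0,$$

a contradiction. ∎

*The model.* Put $W=2C$, $\eta=1/(4W^2)$ and $q=(66/\eta)^{2M}$. Consider arrays $y=(y_t)$ of functions on $\Omega$, indexed by the cyclic group $\mathbb Z_{2W}$, with $\|y_t\|\le2$ for all $t$. Define functions on $\Omega^W$ by

$$Z_t(y)(w^0,\dots,w^{W-1})=y_t(w^0)\prod_{j=1}^{W-1}\big(1+y_{t+j}(w^j)\big).$$

The signal set is $\{-1,1\}\times\mathbb Z_{2W}\times\Omega^W$. Let $f_y$ be the distribution whose density at $(\sigma,t,w)$, relative to the uniform distribution, is $1+\zeta\sigma Z_t(y)(w)$. Here $\zeta>0$ is small enough that all these densities are positive.

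The map $y\mapsto f_y$ is affine in each $y_t$ separately. With $\epsilon=\zeta/(2W)$, we have

$$d(f_y,f_{y'})=\frac\epsilon2\sum_t\|Z_t(y)-Z_t(y')\|.\tag{14}$$

A hypothesis is a tuple $a=(\tau;b_1,\dots,b_W)$, consisting of a position $\tau\in\mathbb Z_{2W}$ and $W$ letters. Its array $y^a$ has $y^a_{\tau+j}=\chi_{b_j}$ for $1\le j\le W$, and is zero elsewhere. Its likelihood is $l_a=f_{y^a}$. The number of hypotheses is

$$2Wq^W=4C\,(1056C^2)^{4CM}\le(33C)^{9CM}.$$

*A random corruption.* Draw $\tau$ uniformly. Independently, draw independent copies $(b_j,U_j)$, $0\le j\le W$, of the pair in Lemma 3. Set $y_{\tau+j}=\chi_{b_j}+U_j$ for $0\le j\le W$, and fill the remaining positions with independent copies of $U'$. Define

$$\theta=(\tau;b_1,\dots,b_W),\qquad\theta'=(\tau-1;b_0,\dots,b_{W-1}).$$

These two random hypotheses have the same distribution.

*The distribution $f_y$ is close to $l_\theta$.* Let $\bar y$ be the array obtained by setting all the $U_j$ and all the copies of $U'$ to zero. Each of the $W$ factors of $Z_t(\bar y)$ has norm at most one, and differs from the corresponding factor of $Z_t(y)$ by at most $\eta$. The norm is multiplicative over functions of distinct coordinates. Therefore

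$$\sum_t\|Z_t(y)-Z_t(\bar y)\|\le2W\big((1+\eta)^W-1\big)\le4W^2\eta=1.$$

The arrays $\bar y$ and $y^\theta$ differ only at position $\tau$. For $t=\tau+1,\dots,\tau+W$, the function $Z_t$ does not involve that position. For $t\notin\{\tau,\dots,\tau+W\}$, it vanishes on both arrays. For $t=\tau$, the difference has norm one. By (14), $d(f_y,l_\theta)\le\epsilon$.

*The two hypotheses are far apart.* Let $t=\tau+j$ with $1\le j\le W$. Then $Z_t$ involves position $\tau+W$ but not position $\tau$. Hence $Z_t(y^\theta)-Z_t(y^{\theta'})$ is a product of $W$ factors of norm one, the factor for position $\tau+W$ being $\chi_{b_W}$. By (14),

$$d(l_\theta,l_{\theta'})\ge W\epsilon/2=C\epsilon.$$

By Lemma 1, a resilient rule must therefore satisfy

$$R_\theta(f_y)<R_{\theta'}(f_y)\qquad\text{for every realization.}\tag{15}$$

*The expected risks are equal.* Fix a hypothesis $a$ with $\mathbb P(\theta=a)>0$. Let $\nu_a$ be the following product law on arrays. Each of the $W$ positions specified by $a$ has the law of $\chi_b+U$, conditioned on $b$ being the specified letter. Every other position has the law of $U'$.

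Given $\theta=a$, the law of $y$ is a product law that agrees with $\nu_a$ except at position $\tau$. There it has the unconditional law of $\chi_b+U$ in place of the law of $U'$. With the other positions fixed, $R_a(f_y)$ is a polynomial of degree at most $M$ in $y_\tau$. Hence (13) gives

$$\mathbb E[R_a(f_y)\mid\theta=a]=\mathbb E_{\nu_a}R_a(f_y).$$

Given $\theta'=a$, the same argument applies at position $\tau+W$. Thus $\mathbb E[R_a(f_y)\mid\theta'=a]$ has the same value.

Since $\theta$ and $\theta'$ have the same distribution, $\mathbb E\,R_\theta(f_y)=\mathbb E\,R_{\theta'}(f_y)$. This contradicts (15).

If several agents share the model and the distribution $f_y$, their total risk is still a polynomial of degree at most $M$ in $f_y$, and the argument is unchanged. ∎
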